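# How Accurate Must the Jacobians Be in Open-Loop Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Open-loop reinforcement learning improves an action sequence by combining rollouts of the true system with estimated Jacobians. The convergence theorem of Eberhard, Vernade and Muehlebach requires the estimation error to be exponentially small in the horizon $T$, and zero if the system has fewer inputs than states. We prove an $O(1/N)$ rate for the same algorithm, with a better constant, under a weaker explicit condition. For controllable systems with a terminal reward, the condition admits constant errors if the dynamics are stable, and errors of order $1/T$ if the transition matrices are bounded. We also prove a converse for every linearization. Once a second copy of the system is added, the condition is necessary for progress at any step size, up to a factor that depends only on the state dimension. For time-invariant controllable Jacobians, we determine the exact order in $T$ of the tolerable error at the standard step size, without a second copy.

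**Keywords:** Reinforcement learning, Open-loop control, Inexact gradients, Robustness

## 1 Introduction

An open-loop controller is a sequence of $T$ actions. With known dynamics, the gradient of its return is obtained from one forward pass and one backward pass. With unknown dynamics, the forward pass can still be run on the real system, but the backward pass has to use estimated Jacobians. Eberhard et al. (2025) build three algorithms on this observation. Their main theorem states that the mean squared gradient over $N$ iterations is $O(1/N)$ if the estimates are accurate enough.

The required accuracy is severe. The error at time $t$ must be of order $3^{-t}$, divided by a product of $t$ condition numbers. In an underactuated system it must vanish. The authors themselves observe that their method handles longer horizons than the theorem predicts, and they attribute this to stability.

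In this work, we determine how much error the algorithm tolerates. We first prove convergence under a condition given by a scalar recursion (Theorem 1). This result contains the earlier theorem (Proposition 2) and removes the horizon from the tolerance of stable controllable systems (Corollary 3). We then prove a converse that applies to each linearization separately (Theorem 4). Finally, we find the order of the tolerance for every controllable time-invariant linearization (Theorem 5). Exponential accuracy turns out to be necessary precisely when the system is unstable and its eigenvalues do not all have the same modulus.

**Related work.** Apart from Eberhard et al. (2025), the closest result is that of Westenbroek et al. (2023). They bound the additive bias of the same type of gradient estimate for stable, marginal and unstable dynamics, and leave open how much model mismatch can be handled. An additive bound gives convergence only to a neighborhood of stationarity. Our bounds are relative to the gradient and come with converses. Appendix A discusses further work and the origin of our tools.

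## 2 Background

States $x_t\in\mathbb R^D$ and actions $u_t\in\mathbb R^K$ satisfy $x_{t+1}=f_t(x_t,u_t)$, with $x_0$ fixed. We allow the dynamics to depend on time. The return of $u=u_{0:T-1}$ is
$$J(u)=\sum_{t=0}^{T-1}r(x_t,u_t)+r_T(x_T).$$
All functions are continuously differentiable, and $J^\star\doteq\sup J$ is finite. Vector norms are Euclidean and matrix norms are spectral. A sequence without a time index denotes the stacked vector.

**Pontryagin's principle.** Along a trajectory, let $F_t\doteq\nabla_xf_t\in\mathbb R^{D\times D}$ and $G_t\doteq\nabla_uf_t\in\mathbb R^{K\times D}$, so that the linearized dynamics are $\Delta x_{t+1}=F_t^\top\Delta x_t+G_t^\top\Delta u_t$. The costates $\lambda_t$ and the gradient $h\doteq\nabla J(u)$ satisfy
$$\lambda_T=\nabla r_T(x_T),\qquad \lambda_t=\nabla_xr+F_t\lambda_{t+1},\qquad h_t=\nabla_ur+G_t\lambda_{t+1}.\tag{1}$$
We write $\Phi_{t,s}\doteq F_t\cdots F_{s-1}$, with $\Phi_{t,t}=I$. We also need the response of the linearized system to the input $h$, which is
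$$\xi_s\doteq\sum_{t<s}\Phi_{t+1,s}^\top G_t^\top h_t .$$

## 3 Method

We study the algorithm of Eberhard et al. (2025) without modification.

> **Algorithm 1 (open-loop reinforcement learning).** Given $u^{(0)}$ and a step size $\eta>0$, repeat for $k=0,1,\dots$:
> 1. Roll out $u^{(k)}$ on the true system.
> 2. Obtain estimates $A_t$ of $F_t$ and $B_t$ of $G_t$.
> 3. Set $\tilde\lambda_T=\nabla r_T(x_T)$. For $t=T-1,\dots,0$, set $\tilde\lambda_t=\nabla_xr+A_t\tilde\lambda_{t+1}$ and $g_t=\nabla_ur+B_t\tilde\lambda_{t+1}$.
> 4. Set $u^{(k+1)}=u^{(k)}+\eta g$.

### 3.1 Convergence of Algorithm 1

We say that the estimates are *within the budget* $(a,b)$ if $\|A_t-F_t\|\le a_t$ and $\|B_t-G_t\|\le b_t$ for all $t$. A trajectory and a budget determine the numbers
$$m_t\doteq\|\lambda_t\|+\sum_{s=t}^{T-1}\|\Phi_{t,s}\|\,a_sm_{s+1}\qquad(1\le t\le T),\tag{2}$$
$$e_t\doteq b_tm_{t+1}+\sum_{s=t+1}^{T-1}\|G_t\Phi_{t+1,s}\|\,a_sm_{s+1}\qquad(0\le t<T),\tag{3}$$
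$$\Gamma\doteq\sum_{t=0}^{T-1}\big(a_t\|\xi_t\|+b_t\|h_t\|\big)m_{t+1}.\tag{4}$$
They bound, respectively, the computed costate, the error of $g_t$, and the loss in first-order progress. Our first assumption is stated in these terms.

**Assumption 1.** There are constants $\gamma\in[0,1)$ and $\beta\ge0$ such that, in every iteration, the estimates are within a budget for which

(a) $\Gamma\le\gamma\|h\|^2$, and

(b) $\|e\|\le\beta\|h\|$.

Part (a) makes $g$ an ascent direction. Part (b) only affects the step size, and $\beta$ may be large. Expanding $\xi_t$ gives $\Gamma\le\sum_t\|h_t\|e_t\le\|h\|\|e\|$. Hence, if (b) holds with $\beta<1$, then (a) holds with $\gamma=\beta$.

**Assumption 2.** The gradient $\nabla J$ is $L$-Lipschitz on $\mathbb R^{TK}$.

Eberhard et al. assume instead that
$$\|\nabla_{u_t}J(u)-\nabla_{u_t}J(u')\|\le L\|u_t-u'_t\|\quad\text{for all }u,u',t.\tag{5}$$
Squaring and summing over $t$ gives Assumption 2. Condition (5) is much stronger, since it forces $J$ to be a sum of functions of the individual actions.

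**Theorem 1.** *Let Assumptions 1 and 2 hold, and choose $\eta>0$ such that*
$$\alpha\doteq1-|1-\eta L|\gamma-\tfrac12\eta L(1+\beta^2)>0.$$
*Then, for every $N\ge1$, the iterates of Algorithm 1 satisfy*
$$\frac1N\sum_{k=0}^{N-1}\sum_{t=0}^{T-1}\|\nabla_{u_t}J(u^{(k)})\|^2\le\frac{J^\star-J(u^{(0)})}{\alpha\eta N}.$$
*Every sufficiently small $\eta$ is admissible. If $\beta<1$, then so is $\eta=1/L$, with $\alpha=(1-\beta^2)/2$.*

*Proof.* See Appendix B. ∎

To compare with the earlier theorem, let $\underline\sigma(X)\doteq\min_{\|y\|=1}\|Xy\|$. That theorem assumes $r=0$, condition (5), and, for all $t$ and all $s>t$,
$$\|A_s-F_s\|\le\frac{\gamma_0}{3^{s-t}}\frac{\underline\sigma(G_t)}{\|G_t\|}\Big\{\prod_{i=t+1}^{s-1}\frac{\underline\sigma(F_i)}{\|F_i\|}\Big\}\underline\sigma(F_s),\qquad\|B_t-G_t\|\le\zeta\,\underline\sigma(G_t),\tag{6}$$
where $\delta\doteq\gamma_0+\zeta+\gamma_0\zeta<1$. It bounds each time step separately, with $\alpha$ replaced by $1-\delta-\frac12\eta L(1+\delta)^2$.

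**Proposition 2.** *If $r=0$ and (6) holds, then Assumption 1 holds with $\gamma=\beta=\delta$.*

*Proof.* See Appendix B. ∎

Under the earlier hypotheses, Theorem 1 therefore bounds the sum over all time steps, and does so with a larger $\alpha$. The best value of $1/(\alpha\eta)$ falls from $2L(1+\delta)^2/(1-\delta)^2$ to $2L/(1-\delta^2)$.

If $K<D$, then $\underline\sigma(G_t)=0$, and (6) admits no error. One cannot avoid this by reading $\underline\sigma(G_t)$ as the $K$-th singular value. For example, take $T=1$, $f(x,u)=(u,0)$, $r_T(y,z)=z-y^2/2$ and $B_0=(1\ \ \zeta)$. Then $J(u)=-u^2/2$ and $g=\zeta-u$, so the nonstationary point $u=\zeta$ is a fixed point of the algorithm.

### 3.2 Controllable systems

The system in this example is not controllable. For terminal rewards, controllability can replace full actuation.

**Corollary 3.** *Let $r=0$ and $T\ge q\ge1$. Suppose that every encountered trajectory satisfies $\|G_t\|\le\bar G$, $\|\Phi_{t,t+j}\|\le\varphi_j$ and, for some $\sigma>0$,*
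$$\sum_{s=t-q}^{t-1}\|G_s\Phi_{s+1,t}\,y\|^2\ge\sigma^2\|y\|^2\qquad(q\le t\le T,\ y\in\mathbb R^D).\tag{7}$$
*Put $\Sigma\doteq\sum_{j=0}^{T-1}\varphi_j$ and $\chi^2\doteq(q+\sum_{j=1}^{q-1}\varphi_j^2)/\sigma^2$. If the estimates are within a constant budget $a_t=a<1/\Sigma$, $b_t=b$, then Assumption 1(b) holds with*
$$\beta=\chi\,\frac{b+\bar G\Sigma a}{1-\Sigma a}.$$

*Proof.* See Appendix B. ∎

If $\varphi_j$ decays geometrically, then Theorem 1 applies with errors $a,b>0$ that do not depend on $T$. If $\varphi_j$ is bounded, it applies with $a$ of order $1/T$ and constant $b$. Both statements cover nonlinear systems with a single input.

### 3.3 Optimality of Assumption 1

A *linearization* consists of matrices $(F_t,G_t)_{t<T}$ and a vector $\lambda_T$. With $r=0$, a linearization and a budget determine all quantities in (1)–(4). The *double* of a linearization is $(F_t\oplus F_t,\,G_t\oplus G_t,\,\lambda_T\oplus0)$. It describes two uncoupled copies of the system, of which only the first is rewarded. Doubling changes none of $m$, $e$, $\Gamma$, $\|h\|$, or the singular values in (6). Define
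$$M\doteq\min\{34^D,\ D^2\log_2^2(2DT)\},\qquad C\doteq4+2D^2M.$$

**Theorem 4.** *Fix $L>0$, any linearization with $h\ne0$, and any budget $(a,b)$.*

*(a) Suppose that $\Gamma\ge\|h\|^2$. Then there are a linear system, a concave quadratic terminal reward satisfying Assumption 2, an initial point, and fixed estimates within $(Ca,Cb)$ with the following property. For every step size, the linearization at every iterate of Algorithm 1 is the double of the given one. In particular, $\|\nabla J(u^{(k)})\|=\|h\|$ for all $k$.*

*(b) Suppose that $\|e\|\ge\|h\|$, $\lambda_1\neq0$ and $0<\eta\le1/L$. Put $C'\doteq23\sqrt{DT}/(\eta L)$. Then there are a problem of the original dimensions, satisfying $r=0$ and Assumption 2, and fixed estimates within $(C'a,C'b)$, such that Algorithm 1 cycles between two points with linearizations $(F_t,G_t,\pm\lambda_T)$.*

*Proof.* See Appendix C. The difficulty is that (2)–(4) add up exponentially many products of errors as though they were all aligned, whereas only one error matrix per Jacobian can be chosen. For (a), we use rotations between the two copies to isolate a family of aligned products that is large enough. ∎

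Consider any sufficient condition for convergence that treats a linearization and its double alike, as (6) does. By part (a), it must reject $(Ca,Cb)$ whenever Assumption 1(a) rejects $(a,b)$. The factor $C$ is bounded in terms of $D$ alone, whatever the horizon and the conditioning of the system. It is also at most polynomial in $D$ and $\log T$.

The second copy is needed in (a). If $D=K=1$, $F_t=G_t=1$ and $a_t=2/(T-1)$, then $\Gamma\ge\|h\|^2$. Yet errors as large as $1/2$ preserve the sign of every $g_t$.

### 3.4 Time-invariant Jacobians

For constant Jacobians, the gap in Theorem 4(b) closes. Fix a pair $(F,G)$. We call $\varepsilon$ *tolerable* if $\nabla J(u^{(k)})\to0$ in every run of Algorithm 1 for which

- $r=0$, Assumption 2 holds, and $\eta=1/L$;
- $F_t=F$ and $G_t=G$ along all encountered trajectories;
- all estimation errors have norm at most $\varepsilon$.

Let $\varepsilon_T$ be the supremum of the tolerable values. Let $\rho$ and $\underline\rho$ be the largest and smallest moduli of eigenvalues of $F$. Let $n$ and $\underline n$ be the sizes of the largest Jordan blocks at these two moduli.

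**Theorem 5.** *If $(F^\top,G^\top)$ is controllable, then $\varepsilon_T=\Theta(\tau_T)$ as $T\to\infty$, with constants depending only on $F$ and $G$, where $\tau_T$ is as follows.*

| Spectrum of $F$ | $\tau_T$ |
|---|---|
| $\rho<1$ | $1$ |
| $\rho=1$ | $T^{-n}$ |
| $1<\underline\rho=\rho$ | $T^{1-2n}$ |
| $\underline\rho<1<\rho$ | $T^{1-n}\rho^{-T}$ |
| $\underline\rho=1<\rho$ | $T^{3/2-n}\rho^{-T}$ |
| $1<\underline\rho<\rho$ | $T^{2-n-\underline n}(\underline\rho/\rho)^T$ |

*In each case, errors up to a sufficiently small constant times $\tau_T$ satisfy Assumption 1 with $\gamma=\beta=1/2$.*

*Proof.* See Appendix D. ∎

In comparison, (6) admits a uniform error of at most $O((3\kappa)^{-T})$, where $\kappa\ge\rho/\underline\rho$ is the condition number of $F$. It admits none if $K<D$ or $F$ is singular. Every row of the table is thus larger by a factor of at least $3^T/\mathrm{poly}(T)$.

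## 4 Discussion

The accuracy that Algorithm 1 needs is governed by the transition matrices of the true system and by the size of the costates relative to the gradient. The factor $3^{-T}$ in the earlier theorem is an artifact of its proof. Stability and controllability together remove all dependence on the horizon. Instability alone need not be costly, but an unstable mode together with a slower mode requires exponential accuracy, because a small error can move costate from the slow mode into the fast one.

**Limitations.** Theorem 1 allows running rewards, but Corollary 3 and Theorem 5 concern terminal rewards. With running rewards, the costates usually do not vanish at a stationary point, so the budget has to shrink with the gradient. For a fixed budget and $\eta=1/L$, our proof gives the bound $2L(J^\star-J(u^{(0)}))/N$ plus the average of $\|e\|^2$. The example in Section 3.1 shows that such a bias can occur when the costate does not vanish. Our converses concern Algorithm 1 under worst-case errors, and they use time-dependent dynamics. We have not optimized the dependence of $C$ on $D$, and we do not know whether the factor $\sqrt{DT}$ in Theorem 4(b) can be reduced.

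## Appendix A. Related work

Abbeel et al. (2006) evaluate the derivatives of an inaccurate model along real trajectories and obtain approximate stationarity. In iterative learning control, Owens et al. (2009) give positivity conditions for robust monotone convergence on linear plants, and Vemula et al. (2021) bound the suboptimality caused by model error in linear-quadratic problems. Pfrommer et al. (2023) prove sample complexity bounds for locally linear models combined with feedback. Ma et al. (2024) give nonconvex guarantees in terms of a bound on the error of the approximate gradient. Kong et al. (2026) study stochastic gradient descent with perturbed forward and backward passes. We know of no earlier converse of the kind given in Theorems 4 and 5.

Several of our tools are classical. The step from relative gradient error to convergence is standard (e.g., Ajalloeian and Stich, 2020). Identity (8) below is the variation-of-constants formula, which Westenbroek et al. (2023) also use, and Corollary 3 is a small-gain argument. Complex perturbations are customary in the theory of stability radii (e.g., Hinrichsen et al., 1989).

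For time-invariant systems, Boyd and Doyle (1987) compare a sum of absolute values with an operator norm, up to a factor depending only on the order. Theorem 4(a) is similar in spirit. The induction in Lemma 7 was suggested by cascade decompositions of time-varying systems (Dewilde and van der Veen, 1998). The other half of that lemma combines Auerbach bases with a dyadic decomposition. The averaging step in Lemma 8 is the one behind Carathéodory's coefficient inequality.

## Appendix B. Proofs of Theorem 1, Proposition 2 and Corollary 3

We first turn a budget into bounds on the gradient error. Write $E_t\doteq A_t-F_t$ and $E'_t\doteq B_t-G_t$. Subtracting (1) from the backward pass of Algorithm 1 gives
$$\tilde\lambda_t-\lambda_t=F_t(\tilde\lambda_{t+1}-\lambda_{t+1})+E_t\tilde\lambda_{t+1}.$$
Therefore
$$\tilde\lambda_t-\lambda_t=\sum_{s\ge t}\Phi_{t,s}E_s\tilde\lambda_{s+1},\qquad g_t-h_t=E'_t\tilde\lambda_{t+1}+\sum_{s>t}G_t\Phi_{t+1,s}E_s\tilde\lambda_{s+1}.\tag{8}$$
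Multiplying the second identity by $h_t^\top$ and summing over $t$ gives
$$h^\top g=\|h\|^2+\sum_s(\xi_s^\top E_s+h_s^\top E'_s)\tilde\lambda_{s+1}.\tag{9}$$

**Lemma 6.** *If the estimates are within $(a,b)$, then $\|g-h\|\le\|e\|$ and $|h^\top(g-h)|\le\Gamma$.*

*Proof.* Backward induction in the first identity of (8) gives $\|\tilde\lambda_t\|\le m_t$. Insert this into the second identity and into (9). ∎

**Proof of Theorem 1.** Let $d=g-h$. By Assumption 2, Lemma 6 and Assumption 1,
$$\begin{aligned}\frac{J(u+\eta g)-J(u)}{\eta}&\ge h^\top g-\frac{\eta L}2\|g\|^2\\&=\Big(1-\frac{\eta L}2\Big)\|h\|^2+(1-\eta L)h^\top d-\frac{\eta L}2\|d\|^2\ \ge\ \alpha\|h\|^2 .\end{aligned}$$
Summing over the iterations proves the claim. ∎

For the next two proofs, let $\ell\doteq(\|\lambda_t\|)_{t=1}^T$. Comparing (2) with (3) gives
$$e_t\le b_tm_{t+1}+\|G_t\|(m_{t+1}-\ell_{t+1}).\tag{10}$$

**Proof of Proposition 2.** Take the actual error norms as the budget. Fix $t$, and put $c_s=\gamma_03^{t-s}$ and $\iota=\underline\sigma(G_t)/\|G_t\|\le1$. Unrolling (2) expresses $m_{t+1}-\ell_{t+1}$ as the sum, over nonempty chains $t<s_1<\dots<s_k<T$, of
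$$\|\Phi_{t+1,s_1}\|\,a_{s_1}\|\Phi_{s_1+1,s_2}\|\cdots a_{s_k}\ell_{s_k+1}.$$
By (6), $a_s\le c_s\|F_s\|$. We use this for $s_1,\dots,s_{k-1}$ and the full bound (6) for $s_k$. The term is then at most
$$\iota\,c_{s_1}\cdots c_{s_k}\Big\{\prod_{i=t+1}^{s_k}\underline\sigma(F_i)\Big\}\ell_{s_k+1}\le\iota\,c_{s_1}\cdots c_{s_k}\,\ell_{t+1}.$$
Since $\prod_{s>t}(1+c_s)-1\le\exp(\gamma_0/2)-1\le\gamma_0$, we obtain $m_{t+1}-\ell_{t+1}\le\gamma_0\iota\,\ell_{t+1}$. Now (10) gives
$$e_t\le\{\zeta(1+\gamma_0)+\gamma_0\}\,\underline\sigma(G_t)\,\ell_{t+1}\le\delta\|h_t\|.\qquad∎$$

**Proof of Corollary 3.** For $t\ge q$, condition (7) with $y=\lambda_t$ gives $\sigma^2\ell_t^2\le\sum_{s=t-q}^{t-1}\|h_s\|^2$. For $t<q$, we have $\ell_t\le\varphi_{q-t}\ell_q$. Hence
$$\|\ell\|\le\chi\|h\|.\tag{11}$$
Young's convolution inequality applied to (2) gives $\|m-\ell\|\le\Sigma a\|m\|$, so $\|m\|\le\|\ell\|/(1-\Sigma a)$. By (10), $\|e\|\le(b+\bar G\Sigma a)\|m\|$. Combining these bounds proves the claim. ∎

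## Appendix C. Proof of Theorem 4

Part (a) rests on two lemmas. The first replaces every prefix sum of absolute values by a single linear combination, without using any vector too heavily. The second realizes these combinations by estimation errors. A third lemma turns a large $\|g\|$ into a cycle, which we need for part (b).

**Lemma 7.** *Let $w_1,\dots,w_n$ lie in a real vector space of dimension $d$. There is a finite family of vectors $y_i=\sum_{s\le n_i}\theta_{is}w_s$, with $1\le n_i\le n$, such that*
$$\sum_i|\theta_{is}|\le\min\{34^d,\ d^2\log_2^2(2n)\}\quad\text{for every }s,$$
*and, for every $t\le n$ and every linear functional $z$,*
$$\sum_{s\le t}|z(w_s)|\le\max_{i:\,n_i\le t}|z(y_i)|.\tag{12}$$
*An empty maximum is zero.*

*Proof.* We call $\sum_i|\theta_{is}|$ the *load* on $w_s$, and give one construction for each bound.

*The logarithmic bound.* For each dyadic interval $I\subseteq\{1,\dots,n\}$, let $Z_I=\{\sum_{s\in I}\theta_sw_s:|\theta_s|\le1\}$. Among the bases of its span that consist of points of $Z_I$, choose one of maximal absolute determinant. By Cramer's rule, every point of $Z_I$ has coordinates in $[-1,1]$. Thus $\sum_{s\in I}|z(w_s)|\le d\max_y|z(y)|$, where $y$ ranges over this basis.

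Let $k=\lfloor\log_2n\rfloor+1$. Each prefix is a disjoint union of at most $k$ dyadic intervals, and each index lies in at most $k$ of them. All the basis vectors, multiplied by $dk$ and assigned $n_i=\max I$, therefore satisfy (12). Their load is at most $d^2k^2$.

*The bound independent of $n$.* We show by induction on $d$ that load $M_d$ suffices, where $M_0=0$ and $M_d=34M_{d-1}+16$. This gives $M_d=\frac{16}{33}(34^d-1)\le34^d$. The case $d=0$ is trivial.

Choose a nonzero functional $\pi$, and change the signs of the $w_s$ so that $\pi_s\doteq\pi(w_s)\ge0$. If all $\pi_s$ vanish, apply the induction hypothesis in $\ker\pi$. Otherwise, let $k_0=0$ and let $k_1$ be the first index with $\pi_s>0$. Put $P_j=\sum_{s\le k_j}\pi_s$. For $j\ge1$, let $k_{j+1}$ be the first index at which the partial sum of the $\pi_s$ is at least $2P_j$. If there is none, set $k_{j+1}=n+1$ and stop. For $j\ge1$ with $k_j\le n$, define
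$$X_j=\sum_{k_{j-1}<s\le k_j}w_s,\qquad\bar X_j=X_j/\pi(X_j).$$
By construction,
$$\pi(X_j)\ge P_j/2\ge P_{j-1},\qquad\sum_{k_j\le s<k_{j+1}}\pi_s\le2P_j.\tag{13}$$

We now form a new sequence in $\ker\pi$. Put $w'_s=w_s$ for $s<k_1$, and $w'_s=w_s-\pi_s\bar X_j$ for $k_j\le s<k_{j+1}$. Whenever $j\ge1$ and $k_{j+1}\le n$, insert the vector $v_j=4P_j(\bar X_j-\bar X_{j+1})$ directly after $w'_{k_{j+1}}$. The entries up to $w'_t$, together with a vector inserted there, are combinations of $w_1,\dots,w_t$.

By (13), the new sequence puts load at most $1+4+8+4=17$ on any $w_s$ that occurs in $X_j$. The four contributions come from the term $w_s$ of $w'_s$, the subtracted multiples of $\bar X_j$, the vector $v_j$, and the vector $v_{j-1}$. The load on any other $w_s$ is $1$.

Let $k_p\le t<k_{p+1}$ with $p\ge1$, and put $c_j=P_j|z(\bar X_j)|$. For $j<p$, we have $c_j\le|z(v_j)|/4+c_{j+1}/2$. Summing gives
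$$\sum_{j\le p}c_j\le\tfrac12\sum_{j<p}|z(v_j)|+2c_p.$$
Together with (13), this yields
$$\sum_{s\le t}|z(w_s)|\le\sum_{s\le t}|z(w'_s)|+2\sum_{j\le p}c_j\le\Big\{\sum_{s\le t}|z(w'_s)|+\sum_{j<p}|z(v_j)|\Big\}+8|z(X_p)|.$$
The braces contain a prefix sum of the new sequence. For $t<k_1$, the old and new prefix sums agree.

Let $(y'_i)$ be the family that the induction hypothesis provides for the new sequence. A sum of two terms is at most twice the larger one, so the vectors $2y'_i$ and $16X_j$ together satisfy (12). Their load is at most $2\cdot17M_{d-1}+16=M_d$. ∎

The backward pass and identities (8) and (9) remain valid for complex estimates. Transposes below involve no conjugation.

**Lemma 8.** *For every linearization and every budget $(a,b)$, there are complex estimates within $(Ca,Cb)$ such that $\operatorname{Re}h^\top g\le\|h\|^2-\Gamma$. Here $\Gamma$ is computed from $(a,b)$.*

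*Proof.* The minimum of the left side over the compact set of admissible errors is continuous in $(F_t)$, and so is the right side. We may therefore assume that all $F_t$ are invertible.

*Step 1: vectors that account for $m_t$.* List the columns of the matrices $a_sm_{s+1}\Phi_{0,s}$ in the order $s=T-1,\dots,1$, and apply Lemma 7. (For $T=1$, take the empty family.) For each member $i$ of the family, let $t_i\in\{1,\dots,T-1\}$ be the time to which the $n_i$-th column belongs. Let $\vartheta_{is}\in\mathbb R^D$ be $D$ times its vector of coefficients at time $s$. Then $\vartheta_{is}=0$ for $s<t_i$, and $\sum_i\|\vartheta_{is}\|\le D^2M$. Define
$$y_i(t)=\sum_{s\ge t_i}a_sm_{s+1}\Phi_{t,s}\vartheta_{is}\qquad(t\le t_i).$$
Apply (12) to the prefix with times $s\ge t$, taking for $z$ each row of $\Phi_{0,t}^{-1}$, and add the $D$ inequalities. The spectral norm is at most the sum of the absolute entries, so
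$$m_t-\|\lambda_t\|\le\max_{i:\,t_i\ge t}\|y_i(t)\|.$$

Add an index $\circ$ with $t_\circ=T$ and $y_\circ(t)=\lambda_t$. For each $1\le t\le T$, there is now an index $i(t)$ with $t_{i(t)}\ge t$ and $\|y_{i(t)}(t)\|\ge m_t/2$. Choose a row vector $z_t$ with
$$\|z_t\|\le2,\qquad z_t\,y_{i(t)}(t)=m_t.$$

*Step 2: the errors.* Add a last index $*$ with $t_*=0$. Give every index an independent phase $\omega_i$, uniform on the complex unit circle. Write $\hat v=v/\|v\|$, with $\hat0=0$, and set
$$E_s=a_s\,\bar\omega_{i(s+1)}\Big(2\omega_*\hat\xi_s+\sum_{i\ne\circ,*}\omega_i\vartheta_{is}\Big)z_{s+1},\qquad E'_s=2b_s\,\bar\omega_{i(s+1)}\,\omega_*\,\hat h_s\,z_{s+1}.$$
These errors are within $(Ca,Cb)$ for all values of the phases.

*Step 3: three Fourier coefficients.* Regard a nonzero summand of $E_s$ or $E'_s$ with phase $\bar\omega_j\omega_i$ as an edge $j\to i$ at time $s$. Every such edge satisfies
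$$t_j>s\ge t_i,\tag{14}$$
so the resulting directed multigraph is acyclic.

Expand (9) using $\tilde\lambda_{s+1}=A_{s+1}\cdots A_{T-1}\lambda_T$. Each term of $h^\top g-\|h\|^2$ uses a nonempty set of edges at distinct times. The exponent of $\omega_i$ in the term is the in-degree minus the out-degree of $i$ in this set. By (14), the sum of these exponents weighted by $t_i$ is negative. Hence no term has phase $1$ or $\omega_\circ\bar\omega_*$.

A term has phase $\omega\doteq\bar\omega_\circ\omega_*$ exactly when its edges form a unit flow from $\circ$ to $*$. In an acyclic graph, such a set of edges is a single path. By (14), the times decrease along a path, so the backward pass applies the edges in path order.

We claim that, for $i\ne*$ and $t\le t_i$, the paths from $\circ$ to $i$ contribute $\bar\omega_\circ\omega_i\,y_i(t)$ to $\tilde\lambda_t$. For $i=\circ$, only the empty path occurs, and it contributes $\lambda_t$. For the other indices, use induction on decreasing $t_i$ and split the paths by the time $s$ of their last edge. The coefficient is
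$$\sum_{s\ge t_i}\Phi_{t,s}\,a_s\vartheta_{is}\,z_{s+1}\,y_{i(s+1)}(s+1)=y_i(t),$$
as claimed. Splitting the paths from $\circ$ to $*$ in the same way shows that the coefficient of $\omega$ in (9) is
$$\sum_s2\big(a_s\|\xi_s\|+b_s\|h_s\|\big)\,z_{s+1}\,y_{i(s+1)}(s+1)=2\Gamma.$$

The coefficients of $1$, $\omega$ and $\bar\omega$ in $h^\top g$ are thus $\|h\|^2$, $2\Gamma$ and $0$. It follows that
$$\mathbb E\big[(1-\operatorname{Re}\omega)\operatorname{Re}h^\top g\big]=\|h\|^2-\Gamma.$$
The weight $1-\operatorname{Re}\omega$ is nonnegative and has mean one, so some choice of phases gives the required inequality. ∎

**Lemma 9.** *Fix $\eta,L>0$ and a linearization with $h\ne0$ and $\lambda_1\ne0$. Suppose that real estimates give $\|g\|\ge23\|h\|/(\eta L)$. Then there is a smooth problem, satisfying $r=0$ and Assumption 2, on which Algorithm 1 with these estimates cycles between two points with linearizations $(F_t,G_t,\pm\lambda_T)$.*

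*Proof.* Since $\lambda_1\neq0$, all of $\lambda_1,\dots,\lambda_T$ are nonzero. Choose $c$ with $|c|=\eta\|h\|/(\pi\|g\|)$ and $c\,h^\top g\ge0$. Define
$$\psi_t(v)=c\|g_t\|^2\sin\frac{\pi g_t^\top v}{\eta\|g_t\|^2},\qquad f_t(x,v)=F_t^\top x+G_t^\top v+\psi_t(v)\frac{\lambda_{t+1}}{\|\lambda_{t+1}\|^2},$$
where $\psi_t=0$ if $g_t=0$. With $x_0=0$, telescoping $\lambda_t^\top x_t$ gives
$$\lambda_T^\top x_T=S(u)\doteq h^\top u+\sum_t\psi_t(u_t).$$
Everywhere, $\|\nabla S\|\le2\|h\|$ and $\|\nabla^2S\|\le\pi\|h\|/(\eta\|g\|)$.

At $u^\pm=\pm\eta g/2$, all $\nabla\psi_t$ vanish, so the Jacobians there are $F_t$ and $G_t$. Moreover, $S(u^\pm)=\pm R$, where $R=\eta h^\top g/2+c\|g\|^2$ satisfies $|R|\ge\eta\|h\|\|g\|/\pi$. Let
$$r_T(x)=\frac{2R}\pi\cos\frac{\pi\lambda_T^\top x}{2R}.$$
Then $J$ is bounded, and
$$\|\nabla^2J\|\le\frac{\pi}{2|R|}\,4\|h\|^2+\frac{\pi\|h\|}{\eta\|g\|}\le(2\pi^2+\pi)\frac{\|h\|}{\eta\|g\|}\le L.$$
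The terminal costate at $u^\pm$ is $\mp\lambda_T$. The algorithm therefore moves by $\mp\eta g$, from $u^\pm$ to $u^\mp$. ∎

**Proof of Theorem 4(a).** Lemma 8 gives complex errors with $\operatorname{Re}h^\top g\le0$. Zero errors give $\|h\|^2>0$. After scaling the errors by a suitable number in $(0,1]$, we therefore have $\operatorname{Re}h^\top g=0$.

Identify $\mathbb C^D$ with $\mathbb R^D\oplus\mathbb R^D$, and likewise for $K$. The complex estimates become real estimates for the double, with the same error norms. Their output $g$ is orthogonal to $h\oplus0$.

Take the linear system with the doubled Jacobians and $x_0=0$. Let
$$r_T=S-\frac{L}{2\|h\|^2}S^2,\qquad\text{where}\quad S=(\lambda_T\oplus0)^\top x_T=(h\oplus0)^\top u.$$
Then $J$ is concave, bounded above and $L$-smooth. Start at $u^{(0)}=0$. Whenever $S=0$, the terminal costate is $\lambda_T\oplus0$. The update is then $\eta g$, which leaves $S$ equal to zero. ∎

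**Proof of Theorem 4(b).** Put $\Lambda=23/(\eta L)$ and $\nu=C'^2/D=\Lambda^2T$. Let $E_t=C'a_tO_t$ and $E'_t=C'b_tvo_t^\top$. Here $v\in\mathbb R^K$ is a fixed unit vector, the $O_t$ are uniform orthogonal matrices, the $o_t\in\mathbb R^D$ are uniform unit vectors, and all are independent. For fixed $X$ and $y$,
$$\mathbb E\|XE_ty\|^2\ge\nu a_t^2\|X\|^2\|y\|^2,\qquad\mathbb E\|E'_ty\|^2=\nu b_t^2\|y\|^2.$$
Each summand in (8) has mean zero given the errors at later times. The summands of each identity are therefore orthogonal in mean square, and $\mathbb Eg=h$. In particular,
$$\mathbb E\|\tilde\lambda_t\|^2\ge\|\lambda_t\|^2+\nu\sum_{s\ge t}\|\Phi_{t,s}\|^2a_s^2\,\mathbb E\|\tilde\lambda_{s+1}\|^2,$$
$$\mathbb E\|g_t-h_t\|^2\ge\nu b_t^2\,\mathbb E\|\tilde\lambda_{t+1}\|^2+\nu\sum_{s>t}\|G_t\Phi_{t+1,s}\|^2a_s^2\,\mathbb E\|\tilde\lambda_{s+1}\|^2.$$

Unrolling (2) and (3) gives $e_t=\sum_Ip_t(I)$. The sum runs over the nonempty sets $I\subseteq\{t,\dots,T-1\}$, and $p_t(I)$ is the product that has a budget factor at each time in $I$. Unrolling the two inequalities in the same way gives
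$$\mathbb E\|g_t-h_t\|^2\ge\sum_I\nu^{|I|}p_t(I)^2.$$
Since $\sum_I\nu^{-|I|}\le\exp(\Lambda^{-2})-1\le1/(\Lambda^2-1)$, the Cauchy–Schwarz inequality bounds the right side from below by $(\Lambda^2-1)e_t^2$. Thus
$$\mathbb E\|g\|^2\ge\|h\|^2+(\Lambda^2-1)\|e\|^2\ge\Lambda^2\|h\|^2.$$
Some realization of the errors therefore satisfies the hypothesis of Lemma 9. ∎

## Appendix D. Proof of Theorem 5

Throughout, $T$ is large and implicit constants depend only on $F$ and $G$. For $\rho>0$, the Jordan form gives $\|F^j\|\asymp(j+1)^{n-1}\rho^j$. Controllability gives (7) with $q=D$, so $\|h\|\asymp\|\ell\|$ by (1) and (11).

**Sufficiency.** Let $a_t=b_t=\varepsilon=c\tau_T$ with $c$ small. It is enough to show that $\|e\|\le\|h\|/2$. If $\rho\le1$, this follows from Corollary 3, because $\Sigma\lesssim1$ for $\rho<1$ and $\Sigma\lesssim T^n$ for $\rho=1$.

Let $\rho>1$. For $0\le j<T$, write $l_j=\|F^j\lambda_T\|$ and $\mu_j=m_{T-j}$. Then (2) gives
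$$\mu_j-l_j=\varepsilon\sum_{i<j}\|F^{j-1-i}\|\mu_i\lesssim\varepsilon T^{n-1}\rho^j\sum_{i<T}\rho^{-i}\mu_i.$$
Multiply by $\rho^{-j}$ and sum over $j$. Since $\tau_T\lesssim T^{-n}$, a small $c$ gives $\sum_i\rho^{-i}\mu_i\le2\sum_i\rho^{-i}l_i$. Consequently,
$$\|m-\ell\|\lesssim\varepsilon T^{n-1}\rho^T\sum_{j<T}\rho^{-j}l_j.\tag{15}$$
Put $Z_T\doteq1/(T^{n-1}\rho^T\tau_T)$. We show that $\sum_j\rho^{-j}l_j\lesssim Z_T\|\ell\|$.

- If $\underline\rho<1$, then $Z_T=1$, and the Cauchy–Schwarz inequality suffices.

- If $\underline\rho=1$, then $Z_T=T^{-1/2}$. For each $p\ge1$, the eigenvalues of $F^{-p}$ lie in the closed unit disc. The Cayley–Hamilton theorem then gives $I=\sum_{i=1}^Dc_iF^{pi}$ with $|c_i|\le\binom Di$. Hence $l_j^2\le4^D\sum_{i=1}^Dl_{j+pi}^2$ for $j<T/2$ and $p\le T/(2D)$. Averaging over $p$ gives $l_j\lesssim T^{-1/2}\|\ell\|$ for these $j$. The indices $j\ge T/2$ contribute $O(\rho^{-T/2}\|\ell\|)$.

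- If $\underline\rho>1$, then $l_j\le\|F^{-(T-1-j)}\|\,l_{T-1}\lesssim T^{\underline n-1}\underline\rho^{\,j-T}\|\ell\|$. Summing gives $T^{\underline n-1}\underline\rho^{-T}\|\ell\|$ if $\underline\rho<\rho$, and $T^n\rho^{-T}\|\ell\|$ if $\underline\rho=\rho$. Both equal $Z_T\|\ell\|$.

By (15), $\|m-\ell\|\lesssim c\|\ell\|$. Now (10) gives $\|e\|\lesssim c\|h\|$, as required.

**Necessity.** The estimate $B_t=0$ stops the algorithm, for instance at a nonstationary point of the linear system with a concave quadratic reward. Hence $\varepsilon_T\le\|G\|$, which settles the case $\rho<1$.

For $\rho\ge1$, we keep $B_t=G$. We will construct a real $\lambda_T\ne0$ and real errors with $\|E_t\|\le\varepsilon$ such that
$$\|\tilde\lambda_{1:T}-\lambda_{1:T}\|\gtrsim(\varepsilon/\tau_T)\|\ell\|.\tag{16}$$
To see that this suffices, let $\varepsilon$ be a large constant times $\tau_T$. Then $\varepsilon\to0$, so the matrices $(A_t,G)$ satisfy (7) with $q=D$ and constant $\sigma/2$. Applying (11) to them gives $\|g\|\gtrsim\|\tilde\lambda_{1:T}\|$. By (16), a large enough constant yields $\|g\|>23\|h\|>0$. Since $F$ is not nilpotent, an arbitrarily small change of $\lambda_T$ ensures $\lambda_1\ne0$. Lemma 9 then shows that $\varepsilon$ is not tolerable.

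*The three exponential cases.* There is a real $\lambda_T\neq0$ with $\|\lambda_T\|\gtrsim Z_T\|\ell\|$. If $\underline\rho\le1$, take a nonzero real or imaginary part of an eigenvector whose eigenvalue has modulus $\underline\rho$. If $\underline\rho>1$, take $\lambda_T=F^{-T}y$, where $y$ is a top right singular vector of $F^{-T}$. In that case $\|\ell\|\lesssim1$ and $\|\lambda_T\|\asymp Z_T$.

Use the single error $E_{T-1}=\varepsilon v\lambda_T^\top/\|\lambda_T\|$, where $v$ is a top right singular vector of $F^{T-2}$. Then
$$\|\tilde\lambda_1-\lambda_1\|=\varepsilon\|F^{T-2}\|\|\lambda_T\|\gtrsim\varepsilon T^{n-1}\rho^TZ_T\|\ell\|,$$
which gives (16).

*The two polynomial cases.* Choose a Jordan basis closed under conjugation, with real chains for real eigenvalues. Scale it so that, on one chain $v_1,\dots,v_n$, we have $F=\omega(I+U)$, where $|\omega|=\rho$, $Uv_1=0$ and $Uv_i=v_{i-1}$.

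Define $E$ by $Ev_1=\theta\omega v_n$, by the conjugate relation if $\omega$ is not real, and by zero on the other basis vectors. Then $E$ is real, and $\|E\|=\varepsilon$ for some positive $\theta\asymp\varepsilon$. Use $A_t=A\doteq F+E$ at all times. On the span of the chain, $A=\omega Q$, where $Q\ge I+U$ entrywise. In particular, $(Q^i)_{1n}\ge\binom i{n-1}$.

If $\rho=1$, take $\lambda_T=v_1$. Then $\|\ell\|\asymp\sqrt T$, and
$$(A^j-F^j)v_1=\sum_{i<j}A^iEF^{j-1-i}v_1=\theta\omega^j\sum_{i<j}Q^iv_n.$$
The $v_1$-coordinate has modulus at least $\theta\binom jn$. Summing the squares over $j<T$ gives (16) with $\tau_T=T^{-n}$.

If $\underline\rho=\rho>1$, take $\lambda_T=F^{1-T}v_n$. Then $\|\ell\|\lesssim1$, and
$$\tilde\lambda_1-\lambda_1=\sum_{i=0}^{T-2}A^iEF^{-i-1}v_n=(-1)^{n-1}\theta\sum_{i=0}^{T-2}\binom{i+n-1}{n-1}Q^iv_n.$$
The $v_1$-coordinate has modulus at least $\theta\sum_{i=0}^{T-2}\binom{i+n-1}{n-1}\binom i{n-1}\gtrsim\varepsilon T^{2n-1}$. This gives (16) with $\tau_T=T^{1-2n}$.

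In these two cases $\lambda_T$ may be complex. As $A$ and $F$ are real, the squares of both sides of (16) are sums of the contributions of $\operatorname{Re}\lambda_T$ and $\operatorname{Im}\lambda_T$. One of these two vectors is therefore nonzero and satisfies (16). ∎
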